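# Two-Armed Bandit Experiments with Time-Varying Gaps: The Regret Cost of Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simchi-Levi and Wang showed that an adversarial bandit experiment with a fixed best arm can estimate the average treatment effect to accuracy $N^{-1/2}$, at an extra regret of order $N$ times the largest gap. We determine how far this cost can be lowered. We consider two arms, a known horizon $n$, reward distributions fixed in advance, and mean squared error at most $1/N$ on every instance. A design that knew the gaps would pay about $NH^2$, where $H$ is the time average of their square roots.

Suppose the gap sequence is unknown and has $S$ monotone pieces, with $S+\sqrt n\ll N\ll n$. For a smooth increasing convex $G$ with $G(0)=0$, regret $NG(H)+o(N)$ is attainable for all $H\le1$ if and only if $\int_0^1dx/G'(x)\le1$. The best factor in a bound $\rho NH^2+B$ is $\rho=(\frac14+o(1))\log(N/B)$, provided $B\ll N$ exceeds $\sqrt{SN}+\sqrt n$ by a polylogarithmic factor.

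If instead the gap may change arbitrarily every $L$ rounds, the best factor is $1+N/(B\sqrt L)$ up to logarithms, provided $\sqrt n\ll B\ll N\ll n$ with polylogarithmic margins. This holds even when the number of changes is much larger than $N$.

## 1. Introduction

An experimenter who has identified the better treatment must keep assigning the worse one in order to measure the effect. The cost of these assignments varies over time. A product feature may have a large effect at launch and almost none later, and a therapy may matter only during outbreaks. A good design should explore more heavily when exploration is cheap.

Simchi-Levi and Wang (2024) identified the trade-off between regret and estimation of the average treatment effect (ATE). Their Theorems EC.1 and EC.2 extend it to adversarially chosen reward distributions with a fixed best arm. With two arms, gaps $\gamma_t$ and $N=n^{1-\alpha}$, they state an error of order $N^{-1/2}$ and regret

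$$
\mathcal O\Big(\frac{\max_t\gamma_t}{\min_t\gamma_t^2}\log n+N\max_t\gamma_t\Big).\tag{1}
$$

They assume that every gap is of constant order, in which case the order $N$ is optimal. Without that assumption, (1) charges the largest gap for every observation. Exploring at a constant rate replaces the largest gap by the mean gap. *How much further can a design go when it must discover the gaps as it runs?*

### 1.1. Preliminaries

An instance $\nu$ fixes, for every round $t\le n$ and arm $a\in\{1,2\}$, a reward distribution on $[-1,1]$ with mean $\mu_{a,t}$. Rewards are independent across rounds. The experimenter knows $n$, plays an arm $A_t$ and observes its reward $R_t$. Write

$$
\Delta_t=\mu_{1,t}-\mu_{2,t},\qquad \gamma_t=|\Delta_t|,\qquad \Delta=\frac1n\sum_t\Delta_t,\qquad H=H(\nu)=\frac1n\sum_t\sqrt{\gamma_t}.
$$

A *design* is a policy together with an estimator $\hat\Delta$ of the ATE $\Delta$. It is *$N$-accurate* if $\mathbb E_\nu(\hat\Delta-\Delta)^2\le1/N$ for every instance.

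Let $\mathcal E$ be the set of instances in which some arm $a^*$, unknown to the design, is optimal in every round. For $\nu\in\mathcal E$ the regret is $\mathcal R_\nu=\mathbb E\sum_t\gamma_t\mathbb I\{A_t\ne a^*\}$. We use two subclasses of $\mathcal E$.

- $\mathcal M_S$: the horizon splits into at most $S$ intervals, on each of which $\gamma_t$ is monotone.
- $\mathcal B_L$: the gap is constant on each of $M=n/L$ consecutive blocks of length $L$. We always assume that $L$ divides $n$.

In both classes the gaps may vanish, and the baseline $\mu_{a^*,t}$ may vary arbitrarily.

We compare regret with $NH^2$ in two ways. First, for a class $\mathcal C$ and an additive allowance $B$, let $\rho^*(\mathcal C)$ be the infimum of the $\rho\ge0$ for which some $N$-accurate design satisfies

$$
\mathcal R_\nu\le\rho NH(\nu)^2+B\qquad\text{for all }\nu\in\mathcal C.
$$

Second, call $G:[0,1]\to[0,\infty)$ a *profile* if it is convex and continuously differentiable, with $G(0)=0$ and $G'>0$ on $(0,1]$. A profile is *attainable on $\mathcal C$* if there are $N$-accurate designs with $\mathcal R_\nu\le N(G(H(\nu))+o(1))$ uniformly over the $\nu\in\mathcal C$ with $H(\nu)\le1$.

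Limits are as $n\to\infty$, and $N,B,S,L$ may depend on $n$. Logarithms are natural, and $c,C$ are positive absolute constants.

### 1.2. Main Results and Contributions

The quantity $NH^2$ is the cost of inference for a design that is told the gaps (Proposition 1). We quantify two obstacles to reaching it.

**The future gaps are unknown.** If $S+\sqrt n=o(N)$ and $N=o(n)$, a profile is attainable on $\mathcal M_S$ exactly when

$$
\int_0^1\frac{dx}{G'(x)}\le1.\tag{2}
$$

Thus $x^p/(p(2-p))$ is attainable for $1\le p<2$, while no multiple of $x^2$ is. If also $(\sqrt{SN}+\sqrt n)\log^5n\le B=o(N)$, then

$$
\rho^*(\mathcal M_S)=\big(\tfrac14+o(1)\big)\log(N/B).
$$

These are Theorems 1 and 3. For an example, take $N=n^{0.9}$, and let the gap be $1$ for $n^{0.9}$ rounds and $n^{-0.2}$ afterwards. Then (1) is of order $n^{0.9}$, constant-rate exploration costs order $n^{0.8}$, and our design costs $\mathcal O(n^{0.7}\log n)$.

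**The present gap is unknown.** On $\mathcal B_L$, earlier blocks say nothing about the current one. Nevertheless, for $N\le n/\log^4n$ we give an $N$-accurate design with regret

$$
\widetilde{\mathcal O}\big(NH^2+NHL^{-1/4}+\sqrt n\big).
$$

A lower bound then shows that $\rho^*(\mathcal B_L)=\widetilde\Theta\big(1+N/(B\sqrt L)\big)$ for $\sqrt n\log^6n\le B\le N/512$ (Theorems 4–6).

Both of our designs have unbiased estimators. The lower bounds apply to all estimators, and they hold even if the best arm is known.

### 1.3. Related Work

*Regret and inference.* Ma, Cai and Wei (2026) characterize the trade-off between regret and interval length in stationary bandits. Their $K$-armed coefficient is a weighted sum of square roots of gaps, and $H$ is its analogue over time. The two obstacles above arise only when the gaps move.

For nonstationary rewards, Simchi-Levi, Wang and Zheng (2023) study linear trends, and Sahu and Wells (2026) study the dynamic-regret cost of simultaneous intervals for current effects. Liang and Bojinov (2023) mix a bandit policy with uniform assignment on a deterministic schedule. Dai, Gradu and Harshaw (2023) compete in variance with the best fixed assignment probability, without charging for assignments. We know of no earlier design that competes with the best exploration schedule for an unknown gap sequence.

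*Sampling with costs.* Sampling in inverse proportion to the square root of cost is classical (Cochran 1977), so we claim no novelty for the benchmark $NH^2$. Abernethy et al. (2015) use this rule for online data procurement, with advance knowledge of an average similar to $H$. Chen and Zheng (2019) obtain a constant competitive ratio for estimation when costs arrive in random order. In our problem the order is adversarial and the costs are seen only through noisy rewards.

*Techniques.* The first lower bound uses the van Trees argument (Gill and Levit 1995). Our gap forecast is a log-barrier mirror descent step, as used in bandits by Wei and Luo (2018). The second design borrows randomized telescoping sums (Giles 2008, Rhee and Glynn 2015), sampling rates driven by a counter (Morris 1978), and random checks at several scales (Auer, Gajane and Ortner 2019).

## 2. Experiments with Piecewise Monotone Gaps

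In this section we establish the benchmark and the lower bounds, and then give a design that matches them.

### 2.1. Lower Bounds and a Necessary Condition

Fix integers $0=t_0<\dots<t_J=n$, and put $x_j=t_j/n$ and $w_j=x_j-x_{j-1}$. Fix $c_j\in[0,1]$ and $\delta\in(0,\frac14]$. For $\theta\in[0,2\delta]^J$, define $\nu_\theta$ as follows. On $(t_{j-1},t_j]$, arm 1 pays $c_j$ and arm 2 pays $\pm1$ with mean $-\theta_j$. The gap there is $c_j+\theta_j$.

Give the $\theta_j$ independent priors with density $\delta^{-1}\sin^2(\pi\theta_j/(2\delta))$. Let $m_j$ be the expected number of pulls of arm 2 in the $j$th interval, averaged over the prior.

**Lemma 1.** *Every $N$-accurate design satisfies*

$$
\sum_{j=1}^J\frac{w_j^2}{m_j+10\delta^{-2}}\le\frac1{(1-4\delta^2)N}.
$$

**Proposition 1.** *(a) If $N<n/6$, then for each $\nu\in\mathcal E$ some $N$-accurate design has $\mathcal R_\nu\le NH(\nu)^2/(1-6N/n)$.*

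*(b) Every $N$-accurate design has, for some $\theta$,*

$$
\mathcal R_{\nu_\theta}\ge(1-4\delta^2)N\Big(\sum_jw_j\sqrt{c_j}\Big)^2-10J\delta^{-2}.
$$

Thus, when $1\ll N\ll n$, the benchmark $NH^2$ is the local minimax cost around any fixed step function with values in $[0,1]$.

Now suppose the effect may disappear at an unknown time. Small regret in that event requires little early exploration, which is costly in variance if the effect persists. To make this precise, let $F(x)=\sup\{\mathcal R_\nu:\nu\in\mathcal M_1,\ H(\nu)\le x\}$ for a given $N$-accurate design.

**Lemma 2.** *Let $2J\delta<1$, and let $G$ be a profile with $F(x_j)+10J\delta^{-2}\le NG(x_j)$ for $1\le j\le J$. Then*

$$
\sum_{j=1}^J\frac{(x_j-x_{j-1})^2}{G(x_j)-G(x_{j-1})}\le\frac1{(1-4\delta^2)(1-2J\delta)}.
$$

**Theorem 1.** *Let $N\le n$ and $N\to\infty$.*

*(a) Every profile attainable on $\mathcal M_1$ satisfies (2).*

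*(b) If $B\ge1$ and $N/B\to\infty$, then $\rho^*(\mathcal M_1)\ge(\frac14-o(1))\log(N/B)$.*

### 2.2. An Algorithm and a Sufficient Condition

Both of our designs run Exp3 in the background, and it suggests an arm $\hat A_t$ in every round. When the design does not explore, it plays $\hat A_t$ and reports the reward to Exp3. When it explores, it reports $0$. On $\mathcal E$, the non-exploration rounds then cost at most $4\sqrt n$ (Appendix C.1).

The first design, `PACE`, keeps a forecast $g_t$ of the gap and explores at a rate proportional to $g_t^{-1/2}$. A pacing function $\lambda$ raises this rate as the variance budget is spent.

**Algorithm 1 (`PACE`).** The inputs are $\varepsilon\in(0,1]$, $\eta\in(0,\frac1{36}]$ and a nondecreasing $\lambda:(0,\infty)\to(0,\infty)$ with

$$
\int_0^2\frac{dy}{\lambda(y)}\le\frac1N-\frac6n.\tag{3}
$$

Start from $g_1=1$ and $y_0=0$. In round $t$:

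1. Set $y_t=y_{t-1}+\sqrt{g_t}/n$ and $p_t=\min\{\frac14,\ \lambda(y_t)/(n\sqrt{g_t})\}$.
2. With probability $2p_t$, explore by playing a uniformly random arm. In that case set $X_t=R_t$ if $A_t=\hat A_t$, and $X_t=-R_t$ otherwise. With the remaining probability, play $\hat A_t$ and set $X_t=0$.
3. Let $1/g_{t+1}$ be the projection of $1/g_t+\eta\big(p_t(g_t-\varepsilon)-X_t\big)$ onto $[1/3,1/\varepsilon]$.

With $\pi_t(a)$ the probability that $A_t=a$ given the past, output

$$
\hat\Delta=\frac1n\sum_tR_t\Big(\frac{\mathbb I\{A_t=1\}}{\pi_t(1)}-\frac{\mathbb I\{A_t=2\}}{\pi_t(2)}\Big).\tag{4}
$$

The inference guarantee does not depend on the quality of the forecast.

**Theorem 2.** *`PACE` is $N$-accurate, and its estimator is unbiased on every instance.*

For the regret analysis, put

$$
d_t=\gamma_t+\varepsilon,\qquad Q=\mathbb E\sum_tp_td_t,\qquad \ell=\sum_tp_t\big(\sqrt{d_t}-\sqrt{g_t}\big)^2.
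$$

Here $Q$ bounds the cost of exploration, and $\ell$ measures the forecast error.

**Lemma 3.** *On $\mathcal M_S$, we have $\mathbb E\ell\le\Gamma+36\eta Q$, where $\Gamma=\dfrac{4S\log(3/\varepsilon)}{\eta\varepsilon}+8\sqrt n$.*

**Theorem 3.** *Let $N=o(n)$.*

*(a) If $S+\sqrt n=o(N)$, a profile is attainable on $\mathcal M_S$ if and only if it satisfies (2).*

*(b) If $(\sqrt{SN}+\sqrt n)\log^5n\le B=o(N)$, then $\rho^*(\mathcal M_S)=(\frac14+o(1))\log(N/B)$.*

*`PACE` attains both upper bounds. In (b), its inputs depend only on $n$, $N$ and $B$.*

**Remark 1.** By the Cauchy–Schwarz inequality, (2) implies $G(1)\ge1$, with equality only for $G(x)=x$. Hence every profile that improves on $x$ for short-lived effects is strictly worse at $H=1$.

## 3. Extension to Rapidly Changing Gaps

In this section the gap sequence has no shape restriction. Split the horizon into $M$ blocks of length $L$, let $\bar\gamma_i$ be the mean gap in block $i$, and put

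$$
H_L=\frac1M\sum_{i=1}^M\sqrt{\bar\gamma_i}.
$$

On $\mathcal B_L$ we have $H_L=H$.

### 3.1. An Algorithm

When $M\gg N$, learning the gap in every block is too expensive. The second design, `PROBE`, instead divides each block's effect into layers. Layer $k$ has size $\mathcal O(2^{-k})$. Except for the last layer, it is empty unless the block's mean gap is at least of that order. An empty layer adds no noise, so each layer can be estimated from a random subset of the blocks.

Let $b=\lceil100\log n\rceil$ and $N'=81(1+\log n)^3N$. Let $J$ be the largest $k\ge1$ with $b4^k\le L$, or $J=0$ if there is none.

*Signals.* In each round a fair coin selects an arm. Let $X_t$ be twice that arm's reward, with sign $+$ for arm 1 and $-$ for arm 2. Then $\mathbb EX_t=\Delta_t$ and $|X_t|\le2$. To *query* a round is to play the selected arm and observe $X_t$. The variable $X_t$ is defined whether or not the round is queried.

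*Detectors.* Number the rounds of a block $1,\dots,L$. For $1\le k\le J$, detector $k$ marks each round independently with probability $q_k=b4^k/L$. Put

$$
D(t)=\frac1L\sum_{s\le t}\Delta_s,\qquad \hat D_k(t)=\frac1{Lq_k}\sum_{s\le t,\ s\text{ marked by }k}X_s.
$$

Let $\tau_k$ be the first $t$ with $|\hat D_k(t)|\ge2^{1-k}$, or $L$ if there is none. Set $\tau_0=L$ and $\tau_{J+1}=0$.

*Layers.* For $0\le k\le J$, put

$$
s_k(t)=\mathbb I\{t\le\tau_k\}-\mathbb I\{t\le\tau_{k+1}\}.
$$

These signs are determined before round $t$, and $\sum_ks_k(t)=1$. Layer $k$ is *nonempty* in the block if $\tau_k\ne\tau_{k+1}$.

**Algorithm 2 (`PROBE`).** In block $i$, do the following for all $k\in\{0,\dots,J\}$ in parallel.

1. Let $h_{i,k}$ be one plus the number of earlier blocks in which layer $k$ was opened and nonempty. Set
$$
p_{i,k}=\min\Big\{1,\frac{2^{-k}\sqrt{N'h_{i,k}}}M\Big\},\qquad w_{i,k}=\min\Big\{1,\frac{N'h_{i,k}}{LM^2p_{i,k}^2}\Big\}.
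$$
2. Open layer $k$ with probability $p_{i,k}$, and let $O_{i,k}$ indicate this event.
3. If the layer is open, run those of the detectors $k,k+1$ that exist, querying their marked rounds until they stop. Also draw independent $I_{t,k}\sim\mathrm{Bernoulli}(w_{i,k})$, and query round $t$ whenever $s_k(t)I_{t,k}\ne0$.

In every round that is not queried, play $\hat A_t$. Output

$$
\hat\Delta=\frac1n\sum_{i,k}\frac{O_{i,k}}{p_{i,k}w_{i,k}}\sum_{t\in\text{block }i}s_k(t)I_{t,k}X_t.
$$

**Theorem 4.** *If $N\le n/\log^4n$ and $n$ is large enough, `PROBE` is $N$-accurate, and its estimator is unbiased on every instance.*

**Theorem 5.** *Under the same conditions, for every $\nu\in\mathcal E$,*

$$
\mathcal R_\nu\le C\log^5n\,\big(NH_L^2+NH_LL^{-1/4}+\sqrt n\big).
$$

**Remark 2.** The change points need not be aligned with the blocks. A stretch of $m\ge L$ rounds meets at most $3m/L$ blocks. So if the gap holds each of its values for at least $L$ consecutive rounds, then $H_L\le3H$.

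### 3.2. A Matching Lower Bound

A gap well below $L^{-1/2}$ cannot be detected within one block. This accounts for the middle term in Theorem 5.

**Theorem 6.** *Let $N\le n/\log^4n$ and $\sqrt n\log^6n\le B\le N/512$. For $n$ large enough,*

$$
c\Big(1+\frac N{B\sqrt{L\log n}}\Big)\le\rho^*(\mathcal B_L)\le C\log^{10}n\,\Big(1+\frac N{B\sqrt L}\Big).
$$

## 4. Concluding Remarks

For two arms, and in the parameter ranges above, the largest gap in the inference term of (1) can be replaced by $H^2$ at a price that we have identified. With few monotone pieces, the price is the factor $\frac14\log(N/B)$, and its constant is sharp. With arbitrary changes every $L$ rounds, a polylogarithmic factor is possible exactly when the allowance $B$ reaches $N/\sqrt L$, up to logarithms. We have not determined the logarithmic factors in Theorem 6. We have also not treated more than two arms, or regret when the best arm changes.

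# Appendix

## A. Technical Details for Section 2

### A.1. Proof of Lemma 1

As a function of $\theta$, the likelihood of the history is a product over the coordinates. The $\theta_j$ are therefore independent under the posterior. Since $\Delta=\sum_jw_j(c_j+\theta_j)$, averaging the accuracy requirement over the prior gives

$$
\frac1N\ge\mathbb E\,\mathrm{Var}(\Delta\mid\text{history})=\sum_jw_j^2\,\mathbb E(\hat\theta_j-\theta_j)^2,
$$

where $\hat\theta_j$ is the posterior mean.

Let $\sigma_j$ be the derivative in $\theta_j$ of the logarithm of the joint density of $\theta$ and the history. The prior vanishes at both endpoints, so integration by parts gives $\mathbb E[(\hat\theta_j-\theta_j)\sigma_j]=1$.

The prior part of $\sigma_j$ has second moment $\pi^2/\delta^2$. Given $\theta$, the likelihood part is a mean-zero martingale, and each pull of arm 2 in interval $j$ adds $1/(1-\theta_j^2)$ to its variance. Thus

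$$
\mathbb E\sigma_j^2\le\frac{m_j+10\delta^{-2}}{1-4\delta^2}.
$$

By the Cauchy–Schwarz inequality, $\mathbb E(\hat\theta_j-\theta_j)^2\ge1/\mathbb E\sigma_j^2$. Q.E.D.

### A.2. Proof of Proposition 1

(a) Suppose both arms have probability at least $p_t>0$ in round $t$. The error of (4) is an average of martingale differences, so (4) is unbiased. One of the two arms has probability at least $\frac12$, so

$$
\mathbb E(\hat\Delta-\Delta)^2\le\frac1{n^2}\mathbb E\sum_t\Big(\frac1{\pi_t(1)}+\frac1{\pi_t(2)}\Big)\le\frac2n+\mathbb E\sum_t\frac1{n^2p_t}.\tag{5}
$$

Put $N_1=N/(1-6N/n)$. Play the worse arm of $\nu$ with probability $p_t=\min\{\frac14,N_1H/(n\sqrt{\gamma_t})\}$, taking $p_t=\frac14$ when $\gamma_t=0$. On every instance, (5) is at most $6/n+1/N_1=1/N$. On $\nu$, the regret is $\sum_tp_t\gamma_t\le N_1H^2$.

(b) The prior average of the regret is at least $\sum_jc_jm_j$. By the Cauchy–Schwarz inequality and Lemma 1,

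$$
\Big(\sum_jw_j\sqrt{c_j}\Big)^2\le\frac{\sum_jc_j(m_j+10\delta^{-2})}{(1-4\delta^2)N}.
$$

Rearrange and use $c_j\le1$. Q.E.D.

### A.3. Proof of Lemma 2

Take $c_j=1-2j\delta$. For every $\theta$, the gaps of $\nu_\theta$ are then nonincreasing and lie in $[1-2J\delta,1]$.

Modify $\nu_\theta$ so that both arms pay $0$ after round $t_j$. The modified instance is in $\mathcal M_1$ and has $H\le x_j$. Its first $t_j$ rounds have the same law as under $\nu_\theta$. Averaging its regret over the prior gives

$$
(1-2J\delta)(m_1+\dots+m_j)\le F(x_j).
$$

Hence the numbers $v_j=(1-2J\delta)(m_j+10\delta^{-2})/N$ satisfy $v_1+\dots+v_j\le G(x_j)$.

The slopes $a_j=(G(x_j)-G(x_{j-1}))/w_j$ are positive and nondecreasing. With the convention $a_{J+1}^{-2}=0$, summation by parts gives

$$
\sum_j\frac{v_j}{a_j^2}\le\sum_jG(x_j)\big(a_j^{-2}-a_{j+1}^{-2}\big)=\sum_j\frac{w_j}{a_j}.
$$

Since $w_j^2/v_j\ge2w_j/a_j-v_j/a_j^2$, it follows that $\sum_jw_j/a_j\le\sum_jw_j^2/v_j$. The left side is the sum in the statement, and Lemma 1 bounds the right side. Q.E.D.

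### A.4. Proof of Theorem 1

(a) Fix $J\ge2$, $\kappa>0$ and $0<\delta<1/(2J)$, and take $t_j=\lfloor jn/J\rfloor$. Attainability gives $F(x_j)\le N(G(x_j)+o(1))$. Since $N\to\infty$, Lemma 2 applies to $(1+\kappa)G$ for large $n$.

Use $G(x_j)-G(x_{j-1})\le w_jG'(x_j)$. Letting $n\to\infty$ and then $\kappa,\delta\to0$, we obtain

$$
\int_{1/J}^1\frac{dx}{G'(x)}\le\sum_{j=1}^J\frac1{JG'(j/J)}\le1.
$$

Now let $J\to\infty$.

(b) Suppose a design achieves the factor $\rho$. The claimed bound tends to infinity, so we may replace $\rho$ by $\max\{\rho,1\}$. Fix $q>1$ and $\kappa>0$, and put

$$
\Lambda=\log(N/B),\quad x_*=\Lambda^3\sqrt{B/N},\quad J=\Big\lfloor\frac{\log(1/x_*)}{\log q}\Big\rfloor,\quad \delta=\Lambda^{-2}.
$$

Take $t_j=\lceil nq^{j-J}\rceil$ for $1\le j\le J$. Then $J\sim\Lambda/(2\log q)$, $J\delta\to0$ and $x_1\ge x_*$. Also $nx_*\to\infty$, so $x_j/x_{j-1}\to q$ uniformly over $j\ge2$.

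We have $F(x)\le\rho Nx^2+B$. Moreover,

$$
B+10J\delta^{-2}=B+\mathcal O(\Lambda^5)=o(B\Lambda^6)=o(Nx_*^2).
$$

Thus, for large $n$, Lemma 2 applies to $G(x)=(1+\kappa)\rho x^2$. It yields

$$
(1+\kappa+o(1))\rho\ge\sum_j\frac{x_j-x_{j-1}}{x_j+x_{j-1}}=(1+o(1))\frac{\Lambda}{2\log q}\cdot\frac{q-1}{q+1}.
$$

Let $\kappa\downarrow0$ and $q\downarrow1$. Q.E.D.

### A.5. Proof of Theorem 2

Since $g_t\le3$, we have $y_n\le2$. The function $\lambda$ is nondecreasing, so (3) gives, on every sample path,

$$
\sum_t\frac1{n^2p_t}\le\frac4n+\sum_t\frac{y_t-y_{t-1}}{\lambda(y_t)}\le\frac1N-\frac2n.\tag{6}
$$

Both arms have probability at least $p_t$. Unbiasedness and accuracy therefore follow as in (5). Q.E.D.

### A.6. Proof of Lemma 3

Write $\mathbb E_t$ for expectation given the rounds before $t$. Put $e_t=\gamma_t\mathbb E_t\mathbb I\{\hat A_t\ne a^*\}$. By Appendix C.1 and $p_t\le\frac14$,

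$$
\mathbb E\sum_t2p_te_t\le\mathbb E\sum_t(1-2p_t)e_t\le4\sqrt n.\tag{7}
$$

Step 2 of the algorithm gives $\mathbb E_tX_t=p_t(\gamma_t-2e_t)$ and $\mathbb E_tX_t^2\le2p_t$. Therefore $\xi_t=p_t(g_t-\varepsilon)-X_t$ satisfies

$$
|\xi_t|\le2,\qquad \mathbb E_t\xi_t=p_t(g_t-d_t)+2p_te_t,\qquad \mathbb E_t\xi_t^2\le9p_t.
$$

Put $u_t=1/g_t$ and $z_t=1/d_t$, both of which lie in $[1/3,1/\varepsilon]$. Consider the potential

$$
\Phi(z,u)=u-z-z\log(u/z)\ge0.
$$

It is convex in $u$ with its minimum at $u=z$. Hence the projection in Step 3 does not increase $\Phi(z_t,\cdot)$.

We have $|\eta\xi_t/u_t|\le\frac12$, and $-\log(1+s)\le-s+s^2$ for $|s|\le\frac12$. Thus

$$
\begin{aligned}
\mathbb E_t\Phi(z_t,u_{t+1})-\Phi(z_t,u_t)
&\le\eta\Big(1-\frac{g_t}{d_t}\Big)\mathbb E_t\xi_t+9\eta^2p_t\frac{g_t^2}{d_t}\\
&\le-\frac\eta2\,p_t\frac{(d_t-g_t)^2}{d_t}+2\eta p_te_t+18\eta^2p_td_t.
\end{aligned}\tag{8}
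$$

The second inequality uses $e_t\ge0$, $g_t^2\le2(g_t-d_t)^2+2d_t^2$ and $18\eta\le\frac12$.

On $[1/3,1/\varepsilon]^2$ we have $|\partial_z\Phi|=|\log(z/u)|\le\log(3/\varepsilon)$. In particular, $\Phi(z_1,u_1)\le\varepsilon^{-1}\log(3/\varepsilon)$. The sequence $z_t$ has at most $S$ monotone pieces, so its total variation is at most $(2S-1)/\varepsilon$. Consequently,

$$
\sum_t\big[\Phi(z_t,u_t)-\Phi(z_t,u_{t+1})\big]\le\frac{2S\log(3/\varepsilon)}\varepsilon.
$$

Sum (8) over $t$, apply (7), and use $(\sqrt d-\sqrt g)^2\le(d-g)^2/d$. Q.E.D.

### A.7. Proof of Theorem 3

The lower bounds follow from Theorem 1, because $\mathcal M_1\subseteq\mathcal M_S$.

For the upper bounds, note that $\mathcal R_\nu\le Q+4\sqrt n$. Let $\Psi(y)=\int_0^y\lambda$. Since $y_t-y_{t-1}\le2/n$,

$$
\sum_tp_tg_t\le\sum_t\lambda(y_t)(y_t-y_{t-1})\le\Psi(y_n+2/n).
$$

By the Cauchy–Schwarz inequality and (6),

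$$
y_n\le H+\sqrt\varepsilon+\frac1n\sum_t\big|\sqrt{g_t}-\sqrt{d_t}\big|\le H+\sqrt\varepsilon+\sqrt{\ell/N}.
$$

Minkowski's inequality now gives

$$
\sqrt Q\le\Big[\mathbb E\,\Psi\big(H+\sqrt\varepsilon+2/n+\sqrt{\ell/N}\big)\Big]^{1/2}+\sqrt{\mathbb E\ell}.\tag{9}
$$

(a) Let $G$ satisfy (2). Fix $\kappa\in(0,\frac12)$, $\varepsilon$ and $\eta$, and put $C_\kappa=\max\{(1+2\kappa)G'(1),1/\kappa\}$. Take $\lambda=(1+2\kappa)NG'$ on $(0,1]$ and $\lambda=C_\kappa N$ on $(1,\infty)$. Since $(1+2\kappa)^{-1}+\kappa<1$ and $N=o(n)$, condition (3) holds for large $n$.

From $g_t\ge\varepsilon$ and $d_t\le3$ we get $Q\le3C_\kappa N/\sqrt\varepsilon$. Lemma 3 then gives $\mathbb E\ell\le\zeta N$, where $\zeta=108\eta C_\kappa/\sqrt\varepsilon+o(1)$. The function $\Psi$ is $C_\kappa N$-Lipschitz, so for $H\le1$ inequality (9) yields

$$
\sqrt{Q/N}\le\Big[(1+2\kappa)G(H)+C_\kappa\big(\sqrt\varepsilon+2/n+\sqrt\zeta\big)\Big]^{1/2}+\sqrt\zeta.
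$$

Let $n\to\infty$, then $\eta\to0$, then $\varepsilon\to0$, and finally $\kappa\to0$. The square of the right side tends to $G(H)$, uniformly in $H\le1$. A diagonal choice of the inputs therefore attains $G$.

(b) Put $\Lambda=\log(N/B)$, so that $\Lambda\to\infty$ and $\Lambda\le\log n$ for large $n$. Take

$$
\varepsilon=\frac B{N\Lambda^3},\qquad \eta=\Lambda^{-2},\qquad \rho=\frac{\log(1+2/\sqrt\varepsilon)}{2(1-6N/n)},\qquad \lambda(y)=2\rho N(y+\sqrt\varepsilon).
$$

Then (3) holds with equality, $\rho\sim\Lambda/4$, and $\Psi(y)\le\rho N(y+\sqrt\varepsilon)^2$. By (9), Minkowski's inequality and Lemma 3,

$$
\sqrt Q\le\sqrt{\rho N}\,\big(H+2\sqrt\varepsilon+2/n\big)+(\sqrt\rho+1)\big(\sqrt\Gamma+6\sqrt{\eta Q}\big).
$$

The coefficient of $\sqrt Q$ on the right tends to zero. Move that term to the left and square, using $(x+y)^2\le(1+\Lambda^{-1})x^2+(1+\Lambda)y^2$. This gives

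$$
Q\le(1+o(1))\rho NH^2+\mathcal O\Big(\frac B\Lambda+\frac{SN\Lambda^8}B+\Lambda^2\sqrt n\Big).
$$

By the assumption on $B$, the last term and $4\sqrt n$ are both $o(B)$. Q.E.D.

## B. Technical Details for Section 3

Let $\mathcal V$ be the $\sigma$-field generated by all signals and marks, whether or not they are queried. It determines every $\tau_k$. In block $i$, put $V_{i,k}=D(\tau_k)-D(\tau_{k+1})$. The layers telescope, so $\Delta=M^{-1}\sum_{i,k}V_{i,k}$.

Let $\mathcal G\in\mathcal V$ be the event that $\max_t|\hat D_k(t)-D(t)|\le2^{-k}$ for every block and every detector. The increments and the total conditional variance of the martingale $\hat D_k-D$ are both bounded by $4/(b4^k)$. Appendix C.2 and a union bound give

$$
\mathbb P(\mathcal G^c)\le2MJe^{-b/10}\le2n^{-9}.
$$

Detector $k$ overshoots its threshold by at most $2/(b4^k)\le2^{-k}$. Hence, on $\mathcal G$,

$$
|D(\tau_k)|\le4\cdot2^{-k}\quad(0\le k\le J+1),\qquad |V_{i,k}|\le6\cdot2^{-k}\quad(0\le k\le J).\tag{10}
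$$

The cases $k=0$ and $k=J+1$ follow from $|D(L)|\le2$ and $D(0)=0$.

### B.1. Proof of Theorem 4

We have $\hat\Delta-\Delta=\sum_k(U_k+W_k)$, where

$$
U_k=\frac1M\sum_i\Big(\frac{O_{i,k}}{p_{i,k}}-1\Big)V_{i,k},\qquad
W_k=\frac1n\sum_i\frac{O_{i,k}}{p_{i,k}}\sum_{t\in\text{block }i}s_k(t)\Big(\frac{I_{t,k}X_t}{w_{i,k}}-\Delta_t\Big).
$$

Fix $k$, and call a block a *hit* if layer $k$ is opened and nonempty there. The counter takes distinct values at distinct hits, so $\sum_{\text{hits}}1/h_{i,k}\le1+\log n$.

Conditionally on $\mathcal V$, the terms of $U_k$ are martingale differences in $i$. Thus $\mathbb EU_k=0$ and

$$
\mathbb EU_k^2=\mathbb E\sum_i\frac{O_{i,k}(1-p_{i,k})V_{i,k}^2}{M^2p_{i,k}^2}
\le\mathbb E\sum_{\text{hits}}\frac{4^kV_{i,k}^2}{N'h_{i,k}}\le\frac{37(1+\log n)}{N'}.
$$

The first inequality holds because only hits with $p_{i,k}<1$ contribute. The second uses (10) on $\mathcal G$, and $4^kV_{i,k}^2\le4n$ on $\mathcal G^c$.

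The terms of $W_k$ are martingale differences in time, because $s_k(t)$ depends only on earlier signals and marks. Thus $\mathbb EW_k=0$ and

$$
\mathbb EW_k^2\le\mathbb E\sum_{\text{hits}}\frac{4L}{n^2p_{i,k}^2w_{i,k}}\le\frac{4(1+\log n)}{N'}+\frac4n.
$$

To see the last step, first suppose $w_{i,k}=N'h_{i,k}/(LM^2p_{i,k}^2)$. The summand is then $4/(N'h_{i,k})$. This case includes every block with $p_{i,k}<1$, since the ratio there equals $4^k/L\le1$. In the remaining case $p_{i,k}=w_{i,k}=1$, and the summand is $4L/n^2$.

For large $n$ we have $N'\le n$ and $J\le\log n$. By Minkowski's inequality, the root mean squared error is at most

$$
(J+1)\big(\sqrt{37}+\sqrt8\big)\sqrt{(1+\log n)/N'}\le N^{-1/2}.
$$

Q.E.D.

### B.2. Proof of Theorem 5

Unqueried rounds cost at most $4\sqrt n$, and a query in round $t$ costs at most $\gamma_t$. On $\mathcal E$ all the $\Delta_t$ have the same sign. The marks and the $I_{t,k}$ are drawn afresh in each round. Hence the queries made for layer $k$ cost at most

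$$
\mathbb E\sum_iO_{i,k}\Big(\sum_{j\in\{k,k+1\}\cap[1,J]}b4^j|D(\tau_j)|+Lw_{i,k}|V_{i,k}|\Big).\tag{11}
$$

The quantity inside the expectation is at most $6n$, so $\mathcal G^c$ contributes at most $1$ over all layers. From now on, condition on $\mathcal V$ and assume that $\mathcal G$ holds.

Put $m_i=\min\{\bar\gamma_i,2^{-k}\}$ and $\bar m=M^{-1}\sum_im_i$. Let $\varphi$ be the fraction of blocks in which layer $k$ is nonempty, whether or not it is opened.

By (10) and the common sign, $|D(\tau_k)|$, $|D(\tau_{k+1})|$ and $|V_{i,k}|$ are all at most $4m_i$. Also $Lw_{i,k}\le\max\{4^k,N'h_{i,k}/M^2\}$, and $h_{i,k}\le M\varphi$ whenever $V_{i,k}\ne0$. So the quantity inside (11) is at most

$$
24b4^k\sum_iO_{i,k}m_i+4N'\varphi\bar m.\tag{12}
$$

We next bound the counter. In a block where the layer is nonempty, it moves from $h$ to $h+1$ with probability at most $2^{-k}\sqrt{N'h}/M$. Its square root then grows by at most $1/(2\sqrt h)$. Therefore, for every $i$,

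$$
\mathbb E\big[\sqrt{h_{i,k}}\mid\mathcal V\big]\le1+2^{-k}\sqrt{N'}\varphi,\qquad
\mathbb E[O_{i,k}\mid\mathcal V]\le\frac{2^{-k}\sqrt{N'}+4^{-k}N'\varphi}M.
$$

Since $2^k\bar m\le1$, the conditional expectation of (12) is at most $28b(\sqrt{N'}+N'\varphi\bar m)$.

It remains to bound $\varphi\bar m$. From $\min\{x,y\}\le\sqrt{xy}$ we get $\bar m\le2^{-k/2}H_L$. There are two cases.

- If $k<J$, a nonempty layer requires detector $k$ or $k+1$ to reach its threshold. On $\mathcal G$ this forces $\bar\gamma_i\ge2^{-k-1}$. Markov's inequality gives $\varphi\le2^{(k+1)/2}H_L$, so $\varphi\bar m\le\sqrt2H_L^2$.
- If $k=J$, then $\varphi\le1$ and $b4^{J+1}>L$. So $\varphi\bar m\le(4b/L)^{1/4}H_L$.

Sum over the $J+1=\mathcal O(\log n)$ layers, using $b=\mathcal O(\log n)$, $N'=\mathcal O(N\log^3n)$ and $N'\le n$. Q.E.D.

### B.3. Proof of Theorem 6

The upper bound follows from Theorems 4 and 5, the identity $H_L=H$, and

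$$
C\log^5n\cdot NHL^{-1/4}\le\frac B2+\frac{C^2N\log^{10}n}{2B\sqrt L}\,NH^2.
$$

For the lower bound, let arm 1 always pay $0$, and let arm 2 pay $\pm1$ with means in $[-\frac14,0]$. Let $T_2$ be the number of pulls of arm 2. Suppose an $N$-accurate design achieves the factor $\rho$.

*Step 1: every such instance has $\mathbb ET_2\ge N/64$.* Lower all the means of arm 2 by $\theta=8/\sqrt N$, which is at most $\frac14$ for large $n$. This changes $\Delta$ by $\theta$. By Chebyshev's inequality, the estimator errs by $\theta/2$ or more with probability at most $\frac1{16}$ under either instance. So the two laws of the history have total variation distance at least $\frac78$.

By Pinsker's inequality, their Kullback–Leibler divergence exceeds $\frac43$. By the chain rule, it is at most $\frac43\theta^2\,\mathbb ET_2$. This proves the claim.

Apply the claim to the constant gap $\frac14$. It gives $N/256\le\rho N/4+B$, so $\rho\ge1/128$.

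*Step 2: small gaps cannot be avoided.* Put

$$
\gamma=\frac1{4\sqrt{L\log n}},\qquad q=\frac{400B}{\gamma N}.
$$

If $q>1$, then $N/(B\sqrt{L\log n})<1600$ and Step 1 suffices. So assume $q\le1$. Draw independent $Z_i\sim\mathrm{Bernoulli}(q)$, and give arm 2 the mean $-\gamma Z_i$ in block $i$.

Fix a round $t$ in block $i$. The likelihood ratio of the past under $Z_i=1$ against $Z_i=0$ is $\prod_s(1-\gamma R_s)$, where $s$ ranges over the earlier pulls of arm 2 in that block. Its logarithm is at least $-\gamma\sum_sR_s-\gamma^2L$.

Under $Z_i=0$, the Azuma–Hoeffding inequality gives $\sum_sR_s\le2\sqrt{L\log n}$ with probability at least $1-n^{-2}$. On that event the ratio is at least $e^{-9/16}>\frac12$. Therefore

$$
\mathbb P(A_t=2\mid Z_i=1)\ge\tfrac12\big(\mathbb P(A_t=2\mid Z_i=0)-n^{-2}\big).
$$

The same bound holds with $\mathbb P(A_t=2)$ on the right, because it is a convex combination of the two conditional probabilities. Summing over $t$ and using Step 1, the average regret is at least

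$$
\frac{\gamma q}2\Big(\frac N{64}-\frac1n\Big)\ge\frac{\gamma qN}{200}=2B.
$$

*Step 3: the benchmark is small.* We have $B\sqrt L/N\le q\le1$, and $N^2\le B^2n$. Hence

$$
\frac1M=\frac Ln\le\frac{N\sqrt L}{Bn}\le\frac{B\sqrt L}N\le q.
$$

Since $H=\sqrt\gamma\,M^{-1}\sum_iZ_i$, it follows that $\mathbb EH^2\le\gamma(q^2+q/M)\le2\gamma q^2$. Averaging the regret guarantee gives $2B\le2\rho N\gamma q^2+B$. Thus

$$
\rho\ge\frac1{800q}\ge\frac{cN}{B\sqrt{L\log n}}.
$$

Together with $\rho\ge1/128$, this is the stated bound. Q.E.D.

## C. Useful Technical Tools

### C.1. Regret of Exp3

The Exp3 algorithm is due to Auer et al. (2002). We use the version in Bubeck and Cesa-Bianchi (2012, Theorem 3.1). With $K$ arms and losses in $[0,1]$ that may depend on the past, its expected regret against each fixed arm is at most $\sqrt{2nK\log K}$. For two arms and rewards in $[-1,1]$, the bound becomes at most $4\sqrt n$.

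In our designs, Exp3 faces the reward vector $(0,0)$ in exploration rounds and the true reward vector otherwise. Given the past, the decision to explore is independent of $\hat A_t$ and of the current rewards. Comparing with $a^*$ therefore gives

$$
\mathbb E\sum_t\gamma_t\,\mathbb I\{\text{no exploration in round }t,\ \hat A_t\ne a^*\}\le4\sqrt n.
$$

### C.2. Freedman's Inequality

Let $(Y_t)$ be a martingale with $Y_0=0$, increments bounded in absolute value by $a$, and total conditional variance at most $v$. Freedman (1975) shows that, for every $x>0$,

$$
\mathbb P\Big(\max_t|Y_t|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2v+2ax/3}\Big).
$$
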